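\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Informal statement}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\soft}{\operatorname{soft}_\lambda}
\newcommand{\tc}{t_{\mathrm{cross}}}

\title{Forgetting in Positive Competitive Networks\\ with Time-Varying Stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when, and how fast, competitive networks for sparse reconstruction forget their initial state while the stimulus varies in time. These networks are only weakly contracting, so forgetting does not follow from contraction theory. First, we prove that their trajectories are Lipschitz functions of the stimulus, uniformly in time, for every dictionary. Then, we prove that the positive firing-rate competitive network (PFCN) forgets under every bounded stimulus if and only if the static reconstruction problem always has a unique solution. In that case, for stimuli of amplitude $U$ and threshold $\lambda\ll U$, we find the order of the worst-case forgetting rate for every overcomplete dictionary. It is: (i) $\lambda/U$ for the PFCN; (ii) $(\lambda/U)^2$ for the locally competitive algorithm; (iii) zero for the signed firing-rate network, which a periodic stimulus can endow with a continuum of periodic responses. Thus networks that behave alike under constant stimuli have very different memories, and positivity gives the shortest. Finally, we show that the restricted isometry property gives a dimension-free rate for sparse signals that move slowly enough.
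\end{abstract}

\section{Introduction}
Sparse reconstruction (SR) represents a stimulus $u$ by a few columns of an overcomplete dictionary $\Phi$, and is a standard model of early sensory coding~\cite{OF}. The recurrent networks that solve SR problems are meant to run continuously, on stimuli that keep changing~\cite{RJBO}. Their activity can be read as a code only if it is determined by the recent stimulus, and not by the state in which the network happened to start. We ask whether competitive networks have this property, and how long they take to forget.

The first such network is the locally competitive algorithm (LCA) of Rozell et al.~\cite{RJBO}, a Hopfield network with soft thresholding. Centorrino, Gokhale, Davydov, Russo, and Bullo~\cite{PCN} introduced its firing-rate counterpart (FCN) and the positive firing-rate competitive network (PFCN), whose states stay non-negative. Their case for positivity was biological plausibility. For constant stimuli, these networks are well understood and behave alike. Exponential convergence of the LCA is studied in~\cite{BRR12}. In~\cite{PCN} it is shown that the PFCN and the FCN are weakly contracting. Under the restricted isometry property (RIP), they approach a nondegenerate equilibrium first linearly and then exponentially, with an exponential rate that does not depend on the amplitude of the stimulus. This bound is sharpened in~\cite{WCD}.

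Less is known for time-varying stimuli. Strongly contracting systems forget their initial state and entrain to periodic inputs~\cite{LS,RDS}; see~\cite{GPKB,ESP} for recent work on recurrent networks. However, when all neurons of a competitive network are active, its Jacobian is the singular matrix $-\Phi^\top\Phi$. Hence it is not strongly contracting in any norm, and it stores perturbations in $\ker\Phi$ without loss for as long as the neurons stay active. The closest results avoid this regime. In~\cite{BRR15} the error with which the LCA tracks a moving sparse signal is bounded, assuming RIP, a sparse initial output, and a threshold large enough to keep most neurons silent. In~\cite{WCD} local input-to-state stability is proved around an equilibrium. Neither result compares two responses to a general stimulus.

Our contributions are as follows.
\begin{enumerate}
\item For every dictionary, we bound the distance between two responses by the initial distance plus a constant times the largest difference between the stimuli. The constant depends only on the dictionary.
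\item We characterize the dictionaries for which the PFCN and the LCA forget under all bounded stimuli. The resulting estimate is global and incremental, and needs no RIP, sparsity, or nondegeneracy of a trajectory.
\item For every overcomplete dictionary, we construct periodic stimuli showing that our rates have the right order. The orders differ among the networks, which gives a dynamical reason to prefer positive ones.
\item Under RIP, we prove dimension-free forgetting for slowly moving sparse signals, from every non-negative initial state.
\end{enumerate}

Several ideas come from elsewhere. The Lyapunov function behind (i) adapts the invariant-set method for the Skorokhod problem~\cite{DI}. Discrete-time relatives are the boundedness of products of affine projections~\cite{M} and the finite length of products of linear ones~\cite{GT}. That a reflected process forgets its initial state through visits to the boundary is known in queueing theory~\cite{KR}. Our networks differ from these systems in that a silent neuron erases information at a finite rate. What matters is therefore the time spent in silence, and this is what separates the three networks.

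Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the results, Section~\ref{sec:example} gives an example, and Section~\ref{sec:methods} contains the main proofs. Section~\ref{sec:concl} concludes. Two further proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and the spectral norm, and $\one$ for the all-ones vector. Vector inequalities are entrywise. The dictionary $\Phi\in\R^{m\times n}$ has unit-norm columns $\Phi_i$ and is \emph{overcomplete}: $d:=\dim\ker\Phi\ge1$. Its smallest nonzero singular value is $\sigma$, and $\Pi$ is the orthogonal projector onto $\ker\Phi$. We set
\[
G:=\Phi^\top\Phi,\qquad W:=I_n-G,\qquad P:=I_n+G,\qquad \beta:=\sqrt{1+|\Phi|^2},
\]
so that $|W|\le\beta^2$. A \emph{stimulus} is a measurable, locally bounded map $u\colon\R_{\ge0}\to\R^m$, and its \emph{amplitude} is $\sup_t|u(t)|$. The letter $K$ denotes positive constants that depend only on $\Phi$ and may change from line to line.

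\subsection{The Sparse Reconstruction Problems}
For $u\in\R^m$ and $\lambda>0$, the \emph{lasso} and the \emph{positive SR problem} minimize
\[
\tfrac12|u-\Phi y|^2+\lambda\norm{y}_1
\]
over $y\in\R^n$ and over $y\in\R^n_{\ge0}$, respectively. Splitting $y$ into its positive and negative parts identifies the solutions of the lasso with those of the positive SR problem for the dictionary $[\Phi,-\Phi]$.

\begin{definition}[Regular dictionary]
The dictionary is \emph{regular} for one of the two problems if that problem has a unique solution for every $u\in\R^m$.
\end{definition}

The next lemma is essentially known~\cite{T,ES}; a proof is in Appendix~\ref{app:regular}. It shows that regularity does not depend on $\lambda$. It also shows that, for $m\ge2$, almost every dictionary is regular for both problems.

\begin{lem}[Margin of a regular dictionary]\label{lem:margin}
The dictionary is regular for the positive SR problem if and only if there is $\gamma\in(0,1)$ such that, whenever $r\in\R^m$ satisfies $\Phi^\top r\le(1+\gamma)\one$, the columns with $\Phi_i^\top r\ge1-\gamma$ are linearly independent.
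\end{lem}

The \emph{restricted isometry constant} $\delta_s$ is the least $\delta$ such that $|h^\top Wh|\le\delta|h|^2$ for all $h$ with at most $s$ nonzero entries.

\section{Main Results}\label{sec:main}
\subsection{Competitive Networks with Time-Varying Stimuli}
We consider the firing-rate and Hopfield dynamics
\begin{align}
\dot x&=-x+\psi\bigl(Wx+\Phi^\top u(t)\bigr),\label{eq:F}\\
\dot x&=-x+W\psi(x)+\Phi^\top u(t).\label{eq:H}
\end{align}
The activation acts entrywise and is either \emph{rectifying}, $\psi(v)=\max\{v-\lambda,0\}$, or \emph{soft thresholding}, $\psi(v)=\operatorname{sign}(v)\max\{|v|-\lambda,0\}$. This gives the four networks of Table~\ref{tab}, all of which appear in~\cite{PCN}. For constant $u$, their equilibria are in bijection with the solutions of the problem listed in the table~\cite{PCN,BRR12}. Regularity always refers to that problem.

\begin{table}[ht]
\centering
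\begin{tabular}{|l|c|l|l|c|}
\hline
Network & Dynamics & Activation & Problem & Forgetting rate\\
\hline
PFCN & \eqref{eq:F} & rectifying & positive SR & $\Theta(\lambda/U)$\\
rectified LCA & \eqref{eq:H} & rectifying & positive SR & $\Theta(\lambda/U)$\\
LCA & \eqref{eq:H} & soft thresholding & lasso & $\Theta(\lambda^2/U^2)$\\
FCN & \eqref{eq:F} & soft thresholding & lasso & $0$\\
\hline
\end{tabular}
\caption{Worst-case forgetting rates for a fixed regular dictionary and large $U/\lambda$.}\label{tab}
\end{table}

We measure states in the norm $\norm{x}=(x^\top Px)^{1/2}$ for~\eqref{eq:F} and $\norm{x}=(x^\top P^{-1}x)^{1/2}$ for~\eqref{eq:H}.

\begin{definition}[Forgetting]
A network \emph{forgets} under a stimulus if $\norm{x(t)-x'(t)}\to0$ for any two trajectories driven by it. Its \emph{forgetting rate} $c^\star(U)$ is the supremum of all $c\ge0$ such that $\norm{x(t)-x'(t)}=O(\exp(-ct))$ for every stimulus of amplitude at most $U$ and every such pair.
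\end{definition}

\subsection{Analysis of the Networks}
\begin{informal}[Summary of the main results]
If every constant stimulus has a unique code, then the PFCN has a unique steady response to every bounded stimulus, and its memory lasts for a time of order at most $U/\lambda$. For the LCA this time is $(U/\lambda)^2$, and for the FCN it is infinite. No overcomplete dictionary improves these orders.
\end{informal}

\subsubsection{Dependence on the Stimulus}
The first result needs no assumption on the dictionary.

\begin{thm}[Uniform incremental gain]\label{thm:gain}
Let $x,x'$ be trajectories of one of the four networks, with stimuli $u,u'$. Then:
\begin{enumerate}
\item $\norm{x(t)-x'(t)}\le\norm{x(0)-x'(0)}+K\sup_{[0,t]}|u-u'|$ for all $t\ge0$;
\item if $u=u'$, the curve $x-x'$ has length at most $K\norm{x(0)-x'(0)}$ and converges to a vector in $\ker\Phi$.
\end{enumerate}
\end{thm}

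The proof uses only that the activation has slopes in $[0,1]$.

\subsubsection{Forgetting Rates}
For the FCN we also need a bound $\Omega$ on the Lipschitz constant of the stimulus. Define
\begin{equation}\label{eq:omega}
\omega:=\begin{cases}
\dfrac{\lambda}{\lambda+U}&\text{for the PFCN and the rectified LCA},\\[2ex]
\dfrac{\lambda^2}{(\lambda+U)^2}&\text{for the LCA},\\[2ex]
\dfrac{\lambda^2}{(\lambda+U)(\lambda+U+\Omega)}&\text{for the FCN}.
\end{cases}
\end{equation}

\begin{thm}[Linear-exponential forgetting]\label{thm:upper}
Let the dictionary be regular. Let $x,x'$ be trajectories of one of the four networks, with stimuli $u,u'$ of amplitude at most $U$. For the FCN, assume that $u$ is $\Omega$-Lipschitz. Then:
\begin{enumerate}
\item $\norm{x(t)}\le\max\{\norm{x(0)}-\lambda t/(2\beta),\,0\}+K(\lambda+U)$ for all $t\ge0$;
\item for all $t\ge t_0\ge\tc:=2\beta\max\{\norm{x(0)},\norm{x'(0)}\}/\lambda$,
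\begin{equation}\label{eq:iss}
\norm{x(t)-x'(t)}\le2\exp\Bigl(-\frac{\omega}{K}(t-t_0)\Bigr)\norm{x(t_0)-x'(t_0)}+K\sup_{[t_0,t]}|u-u'|.
\end{equation}
\end{enumerate}
\end{thm}

The usual estimate for a contracting system has an input gain inversely proportional to the rate. In~\eqref{eq:iss} the gain stays bounded as the rate tends to zero. Next, we show that the rate has the right order.

\begin{thm}[Periodic stimuli that sustain memory]\label{thm:lower}
For every overcomplete dictionary there is $K$ with the following properties whenever $U\ge K\lambda$ and $\Omega\ge U$.
\begin{enumerate}
\item Each of the four networks admits a periodic Lipschitz stimulus of amplitude at most $U$, which is $\Omega$-Lipschitz for the FCN, and a periodic trajectory $x$ such that
\[
\norm{x(t)-x'(t)}\ge\tfrac34\exp(-K\omega t)\,|h|\qquad\text{for all }t\ge0
\]
whenever $x'(0)=x(0)+h$ and $h\in\ker\Phi$ is small enough.
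\item The FCN admits a periodic, piecewise Lipschitz stimulus of amplitude at most $U$ and a periodic trajectory $x$ such that $x+h$ is a trajectory for all small enough $h\in\ker\Phi$.
\end{enumerate}
\end{thm}

\begin{cor}[When and how fast the networks forget]\label{cor:main}
The PFCN, the rectified LCA, and the LCA forget under every bounded stimulus if and only if the dictionary is regular. In that case
\[
\omega/K\le c^\star(U)\le K\omega\qquad\text{for }U\ge K\lambda,
\]
and under a bounded periodic stimulus all trajectories converge to a single trajectory of the same period. For every overcomplete dictionary, the FCN fails to forget under some bounded stimulus, and $c^\star(U)=0$ for $U\ge K\lambda$.
\end{cor}
\begin{proof}
If the dictionary is not regular, some constant stimulus has two equilibria. If it is regular and $u$ has period $T$, apply~\eqref{eq:iss} to $x$ and $x(\cdot+T)$. The sequence $x(jT)$ then converges, and its limit starts a $T$-periodic trajectory, which attracts all others. The remaining claims restate Theorems~\ref{thm:upper} and~\ref{thm:lower}.
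\end{proof}

\begin{remark}[Three networks for one problem]
The PFCN with dictionary $[\Phi,-\Phi]$ represents each coefficient by an ON and an OFF neuron. It solves the same lasso as the LCA and the FCN, and is regular exactly when they are. Hence the three orders in Table~\ref{tab} occur for one and the same optimization problem. They are consistent with the correspondence between~\eqref{eq:F} and~\eqref{eq:H} in~\cite{MF}, since that correspondence filters the stimulus.
\end{remark}

\subsubsection{The Role of the Restricted Isometry Property}
Theorem~\ref{thm:lower} applies to RIP dictionaries too. Thus the amplitude-independent exponential rate of~\cite{PCN} cannot extend to all bounded stimuli. It does extend to the following class, without regularity.

\begin{thm}[Fast forgetting for moving sparse signals]\label{thm:rip}
Assume $\delta_{2s}\le1/2$. Let $u(t)=\Phi a(t)+\eta(t)$, where $a$ is Lipschitz and each $a(t)$ is non-negative with at most $k\ge1$ nonzero entries. If
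\[
E:=\max\bigl\{\lambda\sqrt k,\ \operatorname*{ess\,sup}|\dot a|,\ \sup|\eta|\bigr\}\le\lambda\sqrt s/128,
\]
then any two trajectories of the PFCN with non-negative initial states satisfy $\norm{x(t)-x'(t)}=O\bigl(\exp(-(1-\delta_{2s})t)\bigr)$.
\end{thm}

\section{An Explicit Example}\label{sec:example}
Let $\Phi$ consist of three unit vectors in the plane at angles of $120^\circ$. This dictionary is regular for both problems, and $\ker\Phi$ is spanned by $\one$. The vector $g:=\Phi^\top\Phi_1=(1,-\frac12,-\frac12)^\top$ satisfies $Gg=\frac32g$.

Drive the FCN with $u=9\lambda\rho(t)\Phi_1$, where $\rho$ starts at $1$ and changes sign every $3$ time units. Write $x=Xg+Z\one$. The argument of the activation is $v=(9\lambda\rho-X/2)g+Z\one$. While $|v_i|>\lambda$ for all $i$ and the signs of $v$ are $\rho\,(1,-1,-1)$, the dynamics reads
\[
\dot X=-\tfrac32X+\tfrac{23}{3}\lambda\rho,\qquad\dot Z=\tfrac13\lambda\rho .
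\]
Take $X(0)=0$ and $-2\lambda<Z(0)<\lambda$. Then $|X|<6\lambda$ and $|Z|<2\lambda$ at all times, so the conditions on $v$ always hold. Therefore $Z(6j)=Z(0)$ for all $j$: a plain square wave makes the FCN remember $Z(0)$ forever.

In the PFCN, instead, $\one^\top\dot x=-3\lambda$ whenever all three neurons fire, whatever the stimulus. This drift cannot be reversed, so some neuron must fall silent again and again. The proof of Theorem~\ref{thm:upper} makes this observation quantitative.

\section{Methods}\label{sec:methods}
\subsection{The Balance Law and the Error Dynamics}
Let $q(v):=v-\psi(v)$. Thus $q(v)=\min\{v,\lambda\}$ in the rectifying case, and $q$ clips to $[-\lambda,\lambda]$ in the soft thresholding case. Define the \emph{potential} $v$ and the \emph{residual} $r$ by
\[
v=Wx+\Phi^\top u,\quad r=u-\Phi x\quad\text{for \eqref{eq:F}};\qquad
v=x,\quad r=u-\Phi\psi(x)\quad\text{for \eqref{eq:H}}.
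\]
Neuron $i$ is \emph{silent} if $\psi(v_i)=0$ and \emph{active} otherwise. All four networks take the form
\begin{equation}\label{eq:balance}
\dot x=\Phi^\top r-q(v).
\end{equation}

Given two trajectories, let $c_i:=(q(v_i)-q(v_i'))/(v_i-v_i')\in[0,1]$. If $v_i=v_i'$, set $c_i=1$ when the neuron is silent and $c_i=0$ when it is active. Let
\[
C(t):=\operatorname{diag}(c_1(t),\dots,c_n(t)),\qquad A(t):=-G-C(t)W .
\]
Then $e=x-x'$ and $f=u-u'$ satisfy
\begin{align}
\dot e&=Ae+(I_n-C)\Phi^\top f&&\text{for \eqref{eq:F}},\label{eq:errF}\\
\dot e&=A^\top e+\Phi^\top f&&\text{for \eqref{eq:H}}.\label{eq:errH}
\end{align}
Expanding both sides shows that, for all $e,p\in\R^n$,
\begin{equation}\label{eq:identity}
e^\top P(p-e)=-|\Phi e|^2-|p-e|^2-p^\top(We-p).
\end{equation}
For $p=(I_n-C)We$ we have $p-e=Ae$ and $p^\top(We-p)\ge0$. Hence
\begin{equation}\label{eq:weak}
e^\top PAe\le-|\Phi e|^2-|Ae|^2 .
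\end{equation}
In particular $PA+A^\top P\preceq0$, and so $P^{-1}A^\top+AP^{-1}\preceq0$. Thus $\norm e$ is nonincreasing in~\eqref{eq:errF} and~\eqref{eq:errH} when $f=0$, and consequently $|e(t)|\le\beta|e(t_0)|$ for $t\ge t_0$. This is the weak contractivity of~\cite{PCN} with a different weight, one that goes back to Antipin's Lyapunov function for projected gradient dynamics~\cite{A}.

In the next three lemmas, $C(t)$ is any measurable diagonal matrix with entries in $[0,1]$. We write $\norm\cdot_P$ and $\norm\cdot_{P^{-1}}$ for the two norms, which are dual to each other.

\subsection{Proof of Theorem~\ref{thm:gain}}
Let $\mathcal F$ be the finite family of subspaces $\{h\in\ker\Phi: h_i=0\text{ for all }i\in Z\}$, where $Z\subseteq\{1,\dots,n\}$. Let $\Pi_F$ be the orthogonal projector onto $F\in\mathcal F$, and let $\kappa\in(0,1]$ be the least norm of a nonzero column of any $\Pi_F$. Set
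\[
\ell_j:=(3/\kappa)^{d-j}\,\beta(\beta+\sqrt n)\sqrt{1+\sigma^{-2}}\quad(0\le j\le d),\qquad L:=\ell_0 .
\]

\begin{lem}[Bounded response]\label{lem:bounded}
If $\dot e=Ae+Cb+\Phi^\top f$, with $e(0)=0$, $\norm{b(t)}_\infty\le1$, and $|f(t)|\le1$, then $\norm{e(t)}_P\le L$ for all $t\ge0$.
\end{lem}
\begin{proof}
Define
\[
V(e):=\max\Bigl\{\norm e_P^2,\ \max_{F\in\mathcal F}\bigl(|\Pi_Fe|^2+\ell_{\dim F}^2\bigr)\Bigr\}.
\]
Since $V(0)=L^2$, it suffices to show that, at almost every time, each term attaining the maximum has non-positive derivative.

First, suppose that $\norm e_P^2$ attains it. Comparing with $F=\ker\Phi$ gives
\[
\ell_d^2\le|e-\Pi e|^2+|\Phi e|^2\le(1+\sigma^{-2})|\Phi e|^2 .
\]
Hence $D:=(|\Phi e|^2+|Ae|^2)^{1/2}\ge\beta(\beta+\sqrt n)$. From $CP=-A+(2C-I_n)G$ we get $|CPe|\le|Ae|+|\Phi||\Phi e|\le\beta D$. Also $|\Phi Pe|\le\beta^2|\Phi e|\le\beta^2D$. By~\eqref{eq:weak},
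\[
e^\top P\dot e\le-D^2+\sqrt n\,\beta D+\beta^2D\le0 .
\]

Next, suppose that the term of a subspace $F$ of dimension $j$ attains the maximum, and let $\nu:=\Pi_Fe$. Since $P\nu=\nu$, we have $\norm{e-\nu}_P^2=\norm e_P^2-|\nu|^2\le\ell_j^2$. Since $W\nu=\nu$ and $|\Phi_i|=1$,
\begin{equation}\label{eq:close}
|(We)_i-\nu_i|\le|e-\nu|+|\Phi(e-\nu)|\le\sqrt2\,\ell_j .
\end{equation}
Take $i$ with $\nu_i\ne0$, and let $g$ be column $i$ of $\Pi_F$, so that $\nu_i=g^\top e$ and $|g|\ge\kappa$. The subspace $F'=\{h\in F:h_i=0\}=F\cap g^\perp$ belongs to $\mathcal F$ and has dimension $j-1$. Comparing the terms of $F$ and $F'$ gives
\[
\nu_i^2=|g|^2\bigl(|\Pi_Fe|^2-|\Pi_{F'}e|^2\bigr)\ge\kappa^2(\ell_{j-1}^2-\ell_j^2)\ge8\ell_j^2 .
\]
By~\eqref{eq:close} and $\ell_j\ge1$, the number $(We)_i-b_i$ has the sign of $\nu_i$. As $\Phi\nu=0$,
\[
\tfrac12\tfrac{d}{dt}|\Pi_Fe|^2=\nu^\top\dot e=-\sum_ic_i\nu_i\bigl((We)_i-b_i\bigr)\le0 .\qedhere
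\]
\end{proof}

\begin{lem}[Finite length]\label{lem:length}
If $\dot\xi=A^\top\xi$, then $\varphi:=\norm{C\xi}_1+|\Phi\xi|$ satisfies
\[
|\dot\xi|\le\beta^2\varphi,\qquad\int_0^\infty\varphi\,dt\le L\norm{\xi(0)}_{P^{-1}} .
\]
\end{lem}
\begin{proof}
The first bound follows from $\dot\xi=-G\xi-WC\xi$. Fix $T>0$, and let $e$ be as in Lemma~\ref{lem:bounded} with $C(t)$ replaced by $C(T-t)$. Then
\[
\tfrac{d}{dt}\,\xi(T-t)^\top e(t)=\xi(T-t)^\top\bigl(C(T-t)b(t)+\Phi^\top f(t)\bigr).
\]
Choose $b$ and $f$ so that the right side equals $\varphi(T-t)$. Integration gives $\int_0^T\varphi\,dt=\xi(0)^\top e(T)\le L\norm{\xi(0)}_{P^{-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Fix the matrix $C(t)$ of the two trajectories. The error dynamics is then linear, and its free response does not grow. So for (i) it suffices to bound the solution with $e(0)=0$. For~\eqref{eq:errF}, apply Lemma~\ref{lem:bounded} with $b=-\Phi^\top f$ and rescale. For~\eqref{eq:errH} we use the change of variables of~\cite{MF}. Let $\tilde f$ solve $\frac{d}{dt}\tilde f=f-\tilde f$, and let $\tilde e$ solve~\eqref{eq:errF} with input $\tilde f$, both starting from zero. Then $W\tilde e+\Phi^\top\tilde f$ solves~\eqref{eq:errH}. Since $\sup_{[0,t]}|\tilde f|\le\sup_{[0,t]}|f|$, item (i) follows.

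For~\eqref{eq:errH}, item (ii) follows from Lemma~\ref{lem:length}; the limit lies in $\ker\Phi$ because $|\Phi e|$ is integrable. For~\eqref{eq:errF}, the vector $\xi=We$ solves $\dot\xi=A^\top\xi$, so $\int_0^\infty|CWe|\,dt\le K|e(0)|$. Now $\dot e=-Ge-CWe$, and $t\mapsto|G\exp(-Gt)|$ is integrable. Variation of constants gives $\int_0^\infty|Ge|\,dt\le K|e(0)|$, and (ii) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{definition}[Erasing interval]
An interval $J$ of length at least $1$ is \emph{erasing} if the columns $\Phi_i$ with $\int_Jc_i\,dt<1$ are linearly independent.
\end{definition}

The following bound does not depend on the lengths of the intervals. This is what yields sharp rates.

\begin{lem}[Contraction over erasing intervals]\label{lem:halving}
There is an integer $N$, depending only on $\Phi$, with the following property. If $[0,T]$ is a union of $N$ consecutive erasing intervals, then $\norm{e(T)}\le\frac12\norm{e(0)}$ for every solution of~\eqref{eq:errF} or~\eqref{eq:errH} with $f=0$.
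\end{lem}
\begin{proof}
Let $\dot\xi=A^\top\xi$. By Lemma~\ref{lem:length}, one of the intervals $J$ satisfies $\int_J\varphi\,dt\le\varepsilon:=L\norm{\xi(0)}_{P^{-1}}/N$. In particular, $\xi$ varies by at most $\beta^2\varepsilon$ on $J$. Let $S:=\{i:\int_Jc_i\,dt<1\}$. We have $\min_J|\Phi\xi|\le\varepsilon$, and $\min_J|\xi_i|\le\varepsilon$ for $i\notin S$. Therefore, throughout $J$,
\[
|\Phi\xi|+\sum_{i\notin S}|\xi_i|\le K\varepsilon .
\]
The left side is a norm of $\xi$, because the columns in $S$ are independent. There are finitely many sets $S$, so $\norm\xi_{P^{-1}}\le K\varepsilon$ on $J$. Taking $N\ge2KL$ and using that $\norm\xi_{P^{-1}}$ is nonincreasing proves the claim for~\eqref{eq:errH}.

The transition matrix of~\eqref{eq:errF} over $[0,T]$ is the transpose of that of~\eqref{eq:errH} with $C(t)$ replaced by $C(T-t)$. Time reversal preserves erasing intervals, and the two norms are dual. This proves the claim for~\eqref{eq:errF}.
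\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: the linear phase.} Suppose first that $u=0$. Let $y=\psi(v)$ and $q=q(v)$, so that $y^\top q=\lambda\norm y_1\ge\lambda|y|$. For~\eqref{eq:F}, use~\eqref{eq:identity} with $e=x$ and $p=y$. For~\eqref{eq:H}, we have $x=y+q$ and $\dot x=-Gy-q$, whence
\[
x^\top P^{-1}\dot x=-y^\top P^{-1}Gy-q^\top P^{-1}q-y^\top q .
\]
In both cases,
\[
\tfrac12\tfrac{d}{dt}\norm x^2\le-\beta^{-2}|x-y|^2-\lambda|y|\le-\lambda|x|+\beta^2\lambda^2/4 .
\]
Since $\norm x\le\beta|x|$, the norm $\norm x$ decreases at speed at least $\lambda/(2\beta)$ while it exceeds $\beta^3\lambda/2$. For general $u$, Theorem~\ref{thm:gain}(i) adds at most $KU$. This proves (i).

\emph{Step 2: reduction to nearby trajectories.} By (i), the states $x(t_0)$ and $x'(t_0)$ have norm at most $K(\lambda+U)$. By Theorem~\ref{thm:gain}(i), we may assume $u'=u$ after $t_0$, at the cost of the last term in~\eqref{eq:iss}.

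Consider the trajectories with stimulus $u$ that start at time $t_0$ on the segment from $x(t_0)$ to $x'(t_0)$. Compare them with the zero solution for the zero stimulus. This shows that all entries of $x$, $\dot x$, and $v$ are bounded by some $B=K(\lambda+U)\ge\lambda$.

Let $\gamma$ be given by Lemma~\ref{lem:margin}, applied to $[\Phi,-\Phi]$ in the soft thresholding case. By weak contractivity, we can subdivide the segment so finely that consecutive trajectories satisfy $\norm{v-v'}_\infty\le\gamma\lambda/4$ for all $t\ge t_0$. It suffices to prove~\eqref{eq:iss} for each consecutive pair and add. Set $\lambda':=(1-\gamma/4)\lambda$. For such a pair,
\begin{equation}\label{eq:silent}
c_i=1\quad\text{whenever}\quad
\begin{cases}v_i\le\lambda'&\text{(rectifying)},\\ |v_i|\le\lambda'&\text{(soft thresholding)}.\end{cases}
\end{equation}
We show that there is $T\le K/\omega$ such that every interval of length $T$ after $t_0$ is erasing. By Lemma~\ref{lem:halving}, the distance then halves every $NT$ time units, which gives~\eqref{eq:iss}.

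\emph{Step 3: rectifying activation.} Let $J$ have length $T_0:=8B/(\gamma\lambda)$, and denote averages over $J$ by a bar. Averaging~\eqref{eq:balance} gives, for all $i$,
\begin{equation}\label{eq:avg}
|\Phi_i^\top\bar r-\bar q_i|\le2B/T_0=\gamma\lambda/4 .
\end{equation}
Since $q\le\lambda$, we get $\Phi^\top\bar r\le(1+\gamma)\lambda\one$. Let $S:=\{i:\int_Jc_i\,dt<1\}$. For $i\in S$, by~\eqref{eq:silent}, $q(v_i)\ge\lambda'$ outside a set of measure less than $1$, and $q(v_i)\ge-B$ on that set. Hence
\begin{equation}\label{eq:tight}
\bar q_i\ge\lambda'-2B/T_0=(1-\gamma/2)\lambda,\qquad\text{so}\qquad\Phi_i^\top\bar r\ge(1-\gamma)\lambda .
\end{equation}
Lemma~\ref{lem:margin}, applied to $\bar r/\lambda$, shows that the columns in $S$ are independent. Thus $T=T_0$ works.

\emph{Step 4: soft thresholding.} Each $v_i$ is $\Lambda$-Lipschitz, where $\Lambda=B$ for the LCA and $\Lambda=KB+\Omega\ge\lambda$ for the FCN. Let $M:=\lfloor n\Lambda/\lambda\rfloor+1$, and let $J$ be a union of $M$ consecutive intervals of length $T_0$. Define $S$ from $J$ as before.

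If $v_i$ takes values above $\lambda'$ and below $-\lambda'$ in one subinterval, it spends time at least $2\lambda'/\Lambda\ge\lambda/\Lambda$ in $[-\lambda',\lambda']$ there. By~\eqref{eq:silent}, for $i\in S$ this happens in fewer than $\Lambda/\lambda$ subintervals. So there is a subinterval in which it happens for no $i\in S$. In that subinterval, each $i\in S$ has a sign $s_i$ with $s_iq(v_i)\ge\lambda'$ outside a set of measure less than $1$.

Average over this subinterval. From~\eqref{eq:avg} and $|q|\le\lambda$ we get $|\Phi_i^\top\bar r|\le(1+\gamma)\lambda$ for all $i$. As in~\eqref{eq:tight}, $s_i\Phi_i^\top\bar r\ge(1-\gamma)\lambda$ for $i\in S$. By Lemma~\ref{lem:margin}, the columns in $S$ are independent. Thus $T=MT_0\le KB\Lambda/\lambda^2\le K/\omega$ works.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
We first show that brief silences erase little.

\begin{lem}[Survival of kernel perturbations]\label{lem:survival}
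Suppose that $\exp(-\sigma^2T)\le1/2$ and that $\beta^3\int_{jT}^{(j+1)T}|C|\,dt\le\varepsilon\le1/8$ for all integers $j\ge0$. Then every solution of~\eqref{eq:errF} or~\eqref{eq:errH} with $f=0$ and $e(0)\in\ker\Phi$ satisfies
\[
\norm{e(t)}\ge\tfrac34\exp(-4\varepsilon t/T)\,|e(0)| .
\]
\end{lem}
\begin{proof}
Let $e_j:=e(jT)$. Variation of constants, with $|W|\le\beta^2$ and $|e(t)|\le\beta|e_j|$ for $t\ge jT$, gives $|e_{j+1}-\exp(-GT)e_j|\le\varepsilon|e_j|$. If $|e_j-\Pi e_j|\le|\Pi e_j|$, then
\[
|\Pi e_{j+1}|\ge(1-2\varepsilon)|\Pi e_j|\ge(\tfrac12+2\varepsilon)|\Pi e_j|\ge|e_{j+1}-\Pi e_{j+1}| .
\]
By induction, $\norm{e_j}\ge|\Pi e_j|\ge(1-2\varepsilon)^j|e_0|$. The claim follows because $\norm e$ is nonincreasing and $1-2\varepsilon\ge\max\{3/4,\exp(-4\varepsilon)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: decoupling the neurons.} Fix $w\in\R^m$ with $|\Phi_i^\top w|\ge1$ for all $i$. Let $Y(t):=H\rho(t)w$, where $H>0$ and $\rho$ is a periodic waveform with $|\rho|\le1$. Suppose that the scalar equations
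\begin{equation}\label{eq:scalar}
\dot z_i=-q\bigl(z_i+\Phi_i^\top Y(t)\bigr),\qquad i=1,\dots,n,
\end{equation}
have solutions of the same period with $|z|\le KH$. For~\eqref{eq:F}, let $X$ be the periodic solution of $\dot X=Y-X$, and set
\[
x:=z+\Phi^\top X,\qquad u:=Y-X+\Phi x .
\]
For~\eqref{eq:H}, take $\rho$ continuously differentiable with Lipschitz derivative, and set
\[
x:=z+\Phi^\top Y,\qquad u:=\dot Y+\Phi\psi(x).
\]
In both cases $v=z+\Phi^\top Y$ and~\eqref{eq:balance} holds, so $x$ is a periodic trajectory for the stimulus $u$.

Below, $\rho$ is $(K/\tau)$-Lipschitz for a parameter $\tau\in(0,1]$, which depends only on $\Phi$ except for the FCN. Hence there is $K_0$, depending only on $\Phi$, such that $|u|\le K_0H$ and, for~\eqref{eq:F}, $u$ is $(K_0H/\tau)$-Lipschitz. We set $H:=U/K_0$. By assumption, $H/\lambda$ exceeds any given constant depending on $\Phi$.

Take $h\in\ker\Phi$ so small that $\norm{v-v'}_\infty<\lambda$ for all $t$. Then $c_i=0$ whenever $v_i\ge2\lambda$. For soft thresholding, $c_i=0$ also whenever $v_i\le-2\lambda$.

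\emph{Step 2: rectifying activation.} Set $\tau:=1/(8\beta^3)$ and $T:=\tau H/(24\lambda)$. We may assume $T\ge1$ and $\exp(-\sigma^2T)\le1/2$. Let $\rho$ be smooth and $T$-periodic, and let it vanish on $[\tau,T]$. On $[0,\tau]$, let it be a burst of fixed shape that equals $1$ on an interval of length $\tau/3$ and $-1$ on another.

Since $q(v)$ has the sign of $v$, the interval $|z_i|\le H|\Phi_i^\top w|$ is forward invariant for~\eqref{eq:scalar}. It therefore contains a $T$-periodic solution. We claim that $z_i\ge2\lambda$ at all times.

If not, then periodicity and $\dot z_i\ge-\lambda$ give $z_i\le2\lambda+\lambda T\le3\lambda T\le H/8$ at all times. During one third of the burst, $\Phi_i^\top Y\le-H$, and so $\dot z_i=-v_i\ge7H/8$. Thus
\[
0=\int_0^T\dot z_i\,dt\ge\frac{7\tau H}{24}-\lambda T>0,
\]
a contradiction. Hence $C=0$ outside the bursts. Lemma~\ref{lem:survival} applies with $\varepsilon=1/8$ and gives the rate $1/(2T)\le K\lambda/U$.

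For the PFCN, periodicity gives $x(t)=\int_{-\infty}^t\exp(t'-t)\psi(v(t'))\,dt'>0$. So both trajectories are non-negative when $h$ is small.

\emph{Step 3: soft thresholding.} Set $T:=H/\lambda$. Let $\rho(t+T)=-\rho(t)$, with $\rho(t)=-\cos(\pi t/\tau)$ on $[0,\tau]$ and $\rho=1$ on $[\tau,T)$. The continuous map $z_i(0)\mapsto z_i(0)+z_i(T)$ differs from $2z_i(0)$ by at most $\lambda T$, so it has a zero. Since $q$ is odd, the corresponding solution satisfies $z_i(t+T)=-z_i(t)$. It is $\lambda$-Lipschitz, so $|z_i|\le\lambda T/2=H/2$.

Assume $H\ge8\lambda$. If $|v_i|<2\lambda$, then $|\rho|<3/4$. In each half-period the condition $|\rho|<3/4$ defines a single interval, on which $|\dot\rho|\ge2/\tau$. There $v_i$ is monotone, with $|\dot v_i|\ge2H/\tau-\lambda\ge H/\tau$. So $|v_i|<2\lambda$ for a time at most $4\lambda\tau/H$ per half-period. For $H/\lambda$ large, Lemma~\ref{lem:survival} applies with $\varepsilon=4n\beta^3\lambda\tau/H$ and gives the rate
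\[
4\varepsilon/T=16n\beta^3\tau\lambda^2/H^2\le K\tau\lambda^2/U^2 .
\]
Take $\tau=1$ for the LCA and $\tau=U/\Omega$ for the FCN. In all cases the rate is at most $K\omega$, which proves (i).

Finally, for the FCN let $\rho$ be the square wave with $\rho=1$ on $[0,T)$ and $\rho(t+T)=-\rho(t)$. The construction of $x$, $z$, and $u$, and the bound $|u|\le K_0H$, do not use continuity of $\rho$. Now $|v_i|\ge H/2\ge2\lambda$ at all times. Hence $C=0$ and $x'-x=h$ for all $t$, which proves (ii).
\end{proof}

\section{Conclusions}\label{sec:concl}
We determined when competitive networks forget their initial state under bounded stimuli, and the order of the worst-case rate (Corollary~\ref{cor:main}). One mechanism explains all the cases: a perturbation in $\ker\Phi$ is erased only while neurons in its support are silent. In a positive network the threshold causes a one-way drift, and offsetting it costs a fraction of order $\lambda/U$ of the time in silence. In the LCA it suffices to reverse all signs once every $U/\lambda$ time units, at a cost of order $\lambda/U$ in silent time per reversal. In the FCN the reversal can be instantaneous.

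The rates are sharp in $U/\lambda$ for each fixed dictionary. We do not claim that the constants are sharp: the one in Lemma~\ref{lem:bounded} is exponential in $\dim\ker\Phi$. Finding their true size for random dictionaries, outside the range of Theorem~\ref{thm:rip}, remains open. So does the forgetting rate under random stimuli.

\appendix
\section{Proof of Lemma~\ref{lem:margin}}\label{app:regular}
A vector $y\ge0$ solves the positive SR problem if and only if $\Phi^\top(u-\Phi y)\le\lambda\one$, with equality on the support of $y$. Solutions exist by coercivity, and all have the same residual by strict convexity of the loss. So the stated condition implies uniqueness.

Conversely, assume regularity and let $S$ index dependent columns. Suppose that $\Phi^\top r\le\one$ with equality on $S$. Let $y$ be the indicator vector of $S$ and $u=\Phi y+\lambda r$. Then $y+h$ is a solution for every small $h\in\ker\Phi$ supported in $S$, a contradiction. Hence the system
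\[
\Phi^\top r\le(1+\gamma)\one,\qquad\Phi_i^\top r\ge1-\gamma\quad(i\in S)
\]
is infeasible for $\gamma=0$. The set of $\gamma$ for which it is feasible is the projection of a polyhedron, and thus closed. So the system is infeasible for all small $\gamma>0$. There are finitely many sets $S$, and the claim follows. \qed

\section{Proof of Theorem~\ref{thm:rip}}
Let $\delta=\delta_{2s}$. Let $\norm\cdot_{(s)}$ be the norm whose unit ball is the convex hull of the $s$-sparse unit vectors~\cite{AFS}. It equals $|\cdot|$ on $s$-sparse vectors, and
\[
\norm h_{(s)}^2\le|h|^2+\norm h_1^2/s,\qquad
|g^\top Wh|\le\delta\norm g_{(s)}\norm h_{(s)},\qquad
|\Phi h|\le2\norm h_{(s)} .
\]
The first bound is Maurey's argument: $h$ is the expectation of a random $1$-sparse vector of norm $\norm h_1$, and the mean of $s$ independent copies has second moment at most $|h|^2+\norm h_1^2/s$. The other two hold for sparse vectors and extend by convexity. Since $|h|^2=|\Phi h|^2+h^\top Wh$ and $\delta\le1/2$,
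\begin{equation}\label{eq:nsp}
|h|\le\sqrt2\,|\Phi h|+\norm h_1/\sqrt s .
\end{equation}

Let $e:=x-a$ and $p:=\psi(v)-a$. Then $\dot e=p-e-\dot a$ and $q(v)=We+\Phi^\top\eta-p$. Since $a\ge0$ and $q\le\lambda$, with equality at active neurons, $p^\top q(v)\ge\lambda\one^\top p$. By~\eqref{eq:identity}, the function $V:=\frac12\norm e_P^2+\frac\lambda2\one^\top e$ satisfies
\[
\dot V\le-|\Phi e|^2-|p-e|^2-\tfrac\lambda2\one^\top(p+e+\dot a)+\eta^\top\Phi p-e^\top P\dot a .
\]
The state stays non-negative, because $\dot x\ge-x$. So $h=e$ and $h=p$ have at most $k$ negative entries, and $\lambda\one^\top h\ge\lambda\norm h_1-2E|h|$. Also, $\dot a$ is $k$-sparse almost everywhere. Hence
\[
\eta^\top\Phi p\le2E|p|+\tfrac\lambda2\norm p_1,\qquad
|e^\top P\dot a|\le E|e|+2E|\Phi e|,\qquad
\lambda|\one^\top\dot a|\le E^2 .
\]
Let $Q:=|\Phi e|^2+\lambda\norm e_1$. Using $3E|p|\le3E|e|+|p-e|^2+\frac94E^2$ and then~\eqref{eq:nsp}, we get
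\[
\dot V\le-|\Phi e|^2-\tfrac\lambda2\norm e_1+5E|e|+2E|\Phi e|+3E^2\le-\tfrac14Q+31E^2 .
\]
If $Q\le128E^2$, then~\eqref{eq:nsp} gives $|e|\le17E$, and so $2V\le417E^2$. Otherwise $\dot V\le-E^2$. Therefore $2V\le417E^2$ for all large $t$. It follows that $(|e|-E)^2+\lambda\norm e_1\le418E^2$, and hence $\norm e_{(s)}\le22E$.

We now count active neurons, as in~\cite{BRR15}. Any $s$ entries of $v-a=We+\Phi^\top\eta$ have norm at most $11E+2E=13E$. An active neuron outside the support of $a$ has $v_i-a_i>\lambda$. So there are at most $169E^2/\lambda^2\le s/4$ such neurons. As $k\le s/4$, at most $s/2$ neurons are active for all large $t$.

For two trajectories, $I_n-C$ thus eventually has at most $s$ nonzero entries. Their difference $\Delta$ satisfies $\dot\Delta=-\Delta+(I_n-C)W\Delta$, with $\norm{(I_n-C)W\Delta}_{(s)}\le\delta\norm\Delta_{(s)}$. Gr\"onwall's inequality gives the rate $1-\delta$. \qed

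\end{document}
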